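\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}

\title{Positively Initialized ReLU Implicit Networks\\ Stay Shallow and Need Linear Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit networks have infinitely many layers, and one expects this depth to compensate for a small width. Gao and Gao proved that gradient methods fit $N$ samples with a ReLU implicit network of width $m\ge N$, starting from a nonnegative weight matrix at a large scale. This paper determines how far that width can be reduced. We prove that if the initial matrix is nonnegative and irreducible and the scale is large, then gradient flow keeps the network \emph{exactly} equal to a one-hidden-layer network for all time. This holds for every dataset and every width, even when the features move far and the loss does not tend to zero. As a result, well-posedness needs no over-parameterization, while the least width that reaches zero loss is the least width of a shallow interpolant. Its worst case over non-parallel inputs is exactly $N-2$, for $N\ge10$. On an explicit dataset the loss never falls below a fraction $1-(m+2)/N$ of its initial value, although a signed initial matrix arbitrarily close to the identity fits the same data at width $\log_2(N-1)+2$. The lower bound extends to gradient descent with sufficient decrease.
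\end{abstract}

\section{Introduction}

An implicit network computes its features by solving an equilibrium equation \cite{bai,elghaoui}. It contains feed-forward networks of any depth as special cases, so on some data it can be exponentially smaller than a shallow network \cite{telgarsky}. The convergence theory of nonlinear implicit networks does not reflect this advantage. The global guarantees of \cite{gao21,gg,ling,truong} all use at least as many neurons as samples. The smallest width among them is due to Gao and Gao \cite{gg}. They take a nonnegative weight matrix, set the output weights to zero, and multiply the initialization by a large number $\beta$. Gradient flow (GF) and gradient descent (GD) then reach zero loss if the initial features have rank $N$, which requires $m\ge N$.

This leaves open whether $m\ge N$ is a limitation of the proof or of the method. The network has more than $m^2$ parameters, so counting them excludes only widths of order $\sqrt N$ and below. A nonnegative matrix makes the implicit layer linear at initialization, but training is unconstrained, and a narrow network with a persistent residual has unlimited time to make the layer nonlinear. The usual way to bound the motion of the weights is to integrate an exponentially decaying residual. That is not available when the loss stays positive.

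\textbf{Main contribution.} We show that the implicit layer never becomes nonlinear. For every dataset, every width and every irreducible nonnegative initial matrix, once $\beta$ is large, GF remains well-posed and computes a one-hidden-layer network at all times (Theorems~\ref{thm:gf} and~\ref{thm:scaled}). Irreducible matrices include all entrywise positive ones, and hence almost all nonnegative ones. From this we obtain the optimal width of the method on each dataset. In the worst case it is $N-2$, so the width in \cite{gg} can be improved by exactly two neurons (Theorem~\ref{thm:width}). The lower bound also holds for GD, for all iterations under a sufficient decrease condition, and on every finite time horizon for small fixed steps. Two examples show that neither the sign condition nor the decrease condition can be dropped (Section~\ref{sec:examples}). To our knowledge, this is the first width lower bound for training implicit networks that matches a convergence guarantee.

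\section{Preliminaries}

\textbf{Notation}: We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\norm{\cdot}_F$ for the Frobenius norm. Tuples of parameters or gradients are treated as vectors. We set $\sigma(u)=\max\{0,u\}$, and $\partial\sigma(u)$ is $\{0\}$, $[0,1]$ or $\{1\}$ for $u<0$, $u=0$ or $u>0$.

The data are $X\in\R^{N\times d}$, with rows $x_i$, and $y\in\R^N$. The network of \cite{gg} has a fixed scalar $\gamma>0$ and parameters $\theta=(W,A,b)\in\R^{d\times m}\times\R^{m\times m}\times\R^m$. With $B:=\gamma A$, it is defined by
\begin{equation}\label{eq:model}
\Phi=\sigma(XW),\qquad Z=\sigma(ZB+\Phi),\qquad \hat y=Zb,\qquad L=\tfrac12\norm{r}^2,\quad r:=\hat y-y.
\end{equation}
We write $w_j$ for the columns of $W$, and $\phi_i,z_i\in\R^m$ for the rows of $\Phi,Z$.

A \emph{shallow network} of width $m$ is a function $x\mapsto\sum_{j=1}^m c_j\sigma(w_j^Tx)$. Let $m_*(X,y)$ be the least width of a shallow network that interpolates the data. Inputs are \emph{non-parallel} if any two of them are linearly independent.

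\section{Forward and Backward Propagation under Positive Feedback}

If $\norm B<1$, the forward iteration is a contraction, and $Z$ is a locally Lipschitz function of $(W,B)$ \cite[Lemmas 3.1 and 4.3]{gg}. It is semialgebraic because its graph is defined by \eqref{eq:model}.

A narrow network may spend a positive amount of time at kinks of the loss, so we allow every convention for $\sigma'(0)$. Choose numbers $e_{ij}\in\partial\sigma(x_i^Tw_j)$ and diagonal matrices $D_i$ with $(D_i)_{jj}\in\partial\sigma((ZB+\Phi)_{ij})$. Put $q_i:=D_i(I-BD_i)^{-1}b$. The gradient formulas of \cite[Lemma 3.2]{gg} read
\begin{equation}\label{eq:grad}
G_{w_j}=\sum_i r_ie_{ij}q_{ij}x_i,\qquad G_A=\gamma\sum_i r_iz_iq_i^T,\qquad G_b=Z^Tr.
\end{equation}
Let $\cG(\theta)$ be the convex hull of all resulting tuples $G=(G_W,G_A,G_b)$. This set-valued map is semialgebraic and locally bounded, and it has a closed graph and nonempty convex values. It obeys the following chain rule, a special case of nonsmooth implicit differentiation \cite{bolte}. A proof is included in Appendix~\ref{app:basic}.

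\begin{lemma}\label{lem:chain}
Let $\theta(t)$ be locally absolutely continuous with $\norm{B(t)}<1$. For almost every $t$, we have $\dot L=\inn{G}{\dot\theta}$ for all $G\in\cG(\theta(t))$.
\end{lemma}

Our analysis takes place in the open set
\[
\cP:=\{B:\ \norm B<1\text{ and all entries of }(I-B)^{-1}\text{ are positive}\}.
\]
A nonzero nonnegative matrix is \emph{irreducible} if the directed graph of its positive entries is strongly connected. By the Neumann series, $\cP$ contains every such matrix of norm less than one.

\begin{lemma}\label{lem:shallow}
Suppose $B\in\cP$ and put $c:=(I-B)^{-1}b$. Then the network computes $x\mapsto\sum_jc_j\sigma(w_j^Tx)$ on all of $\R^d$, and every $G\in\cG(\theta)$ satisfies
\begin{align}
G_A&=\gamma\,G_b\,c^T,\label{eq:s1}\\
\inn{G_{w_j}}{w_j}&=c_j\,[(I-B)^TG_b]_j.\label{eq:s2}
\end{align}
Moreover, if $x_i^Tv=0$ for every $i$ with $x_i^Tw_j=0$, then
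\begin{equation}\label{eq:s3}
\inn{G_{w_j}}{v}=c_j\sum_{i:\,x_i^Tw_j>0}r_i\,x_i^Tv.
\end{equation}
\end{lemma}

The first assertion is a slight extension of \cite[Lemma 5.1]{gg}; see Appendix~\ref{app:basic}. The question is therefore whether training ever takes $B$ out of $\cP$.

\section{Main results}

We first show that GF stays in $\cP$ when the labels and output weights are small relative to the scale of the hidden weights. We then give the discrete counterpart. Neither result assumes anything about the width or the rank of the features.

\subsection{Continuous time analysis: gradient flow stays shallow}

A \emph{GF trajectory} is a maximal locally absolutely continuous solution of $\dot\theta\in-\cG(\theta)$ in the region $\norm B<1$. One exists from every point of this region \cite[Chapter 2]{aubin}. Our statements apply to all of them.

\begin{theorem}\label{thm:gf}
Let $X$, $m$, $\gamma_0\in(0,1)$ and $K,\delta>0$ be given. There is $\epsilon>0$, depending only on these, with the following property. Assume that for some $R>0$,
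\begin{gather}
\norm{W(0)}_F\le R,\qquad \gamma\le K/R,\qquad \norm{b(0)}\le\epsilon R,\qquad \norm y\le\epsilon R^2,\label{eq:a1}\\
\norm{B-B(0)}\le\delta\gamma^2R^2\quad\Longrightarrow\quad B\in\cP\text{ and }\norm B\le\gamma_0.\label{eq:a2}
\end{gather}
Then every GF trajectory is defined for all $t\ge0$, and:
\begin{enumerate}[label=(\roman*)]
\item $\norm{W(t)}_F\le2R$, $\norm{A(t)-A(0)}\le\delta\gamma R^2$ and $\norm{b(t)}\le R$ for all $t$;
\item $B(t)\in\cP$ for all $t$, so the network is well-posed and shallow;
\item $\theta(t)$ converges to a point $\theta_\infty$ with $0\in\cG(\theta_\infty)$ and $B_\infty\in\cP$.
\end{enumerate}
\end{theorem}

By \eqref{eq:s1} we have $\dot B=\gamma^2\dot b\,c^T$. Hence the displacement of $B$ is at most $\gamma^2$ times the length of the trajectory times $\sup_t\norm{c(t)}$. A semialgebraic argument bounds the length by a constant multiple of $R$, uniformly in the labels. That alone allows $B$ to move by order one.

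The main step is to show that $c$ stays much smaller than $R$. A small prediction does not imply this, because large output weights can cancel. We parameterize trajectories by arclength and let $\epsilon\to0$. Every limit curve consists of networks that vanish on the data. Such a curve may move the hidden weights, but we show that it cannot move $b$. The proof is in Appendices~\ref{app:level} and~\ref{app:main}.

\subsection{Discrete time analysis: gradient descent stays shallow}

A \emph{GD run} is a finite or infinite sequence $\theta(k+1)=\theta(k)-\eta_kG(k)$ with $\eta_k>0$ and $G(k)\in\cG(\theta(k))$. It has \emph{sufficient decrease} with constant $\alpha\in(0,1]$ if
\begin{equation}\label{eq:armijo}
L(k+1)\le L(k)-\alpha\eta_k\norm{G(k)}^2\qquad\text{for all }k.
\end{equation}
This is the acceptance rule of the Armijo line search.

\begin{theorem}\label{thm:gd}
Let $X,m,\gamma_0,K,\delta$ be as in Theorem~\ref{thm:gf}, and let $\alpha\in(0,1]$. There is $\epsilon>0$ such that, under \eqref{eq:a1} and \eqref{eq:a2}, every GD run with $\eta_k\le K/R^2$ that obeys \eqref{eq:armijo} has finite length and satisfies (i) and (ii) of Theorem~\ref{thm:gf} at every iterate.
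\end{theorem}

The two theorems are proved together in Appendix~\ref{app:main}. Theorem~\ref{thm:step} shows that the conclusion is false without \eqref{eq:armijo}.

\section{Satisfiability of the initial assumptions and the optimal width}

We now verify \eqref{eq:a1} and \eqref{eq:a2} for the two kinds of initialization in \cite{gg} and draw the consequences for the width.

\subsection{Scaled initialization: width $N-2$ is necessary and sufficient}

Given $W_0$ and $A_0\ne0$, the initialization of \cite[Section 5.1]{gg} is
\begin{equation}\label{eq:scaled}
\theta(0)=(\beta W_0,\ \beta A_0,\ 0),\qquad \gamma=\frac1{2(\beta\norm{A_0}+1)},\qquad\beta\text{ large}.
\end{equation}
Thus $B(0)\to B_0:=A_0/(2\norm{A_0})$ as $\beta\to\infty$. We allow $W_0$ and $A_0$ to depend on both the inputs and the labels.

\begin{theorem}\label{thm:scaled}
Let $A_0$ be nonnegative and irreducible. Let $X,y,W_0$ be arbitrary, and fix $K_1>0$ and $\alpha\in(0,1]$. For all sufficiently large $\beta$, training from \eqref{eq:scaled} keeps $B$ in $\cP$ in each of the following cases:
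\begin{enumerate}[label=(\alph*)]
\item GF, at all times and at its limit, which exists;
\item GD with $\eta_k\le K_1/\beta^2$ and \eqref{eq:armijo}, at all iterates;
\item GD with a fixed step $\eta$, at all iterates $k\le t_*/\eta$, where $t_*>0$ is arbitrary and $\eta$ is small enough depending on $\beta$ and $t_*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:scaled}. The runs analyzed in \cite[Theorem 4.4 and Section 5.1]{gg} meet the step conditions in (b). Indeed, there $\alpha_0:=\sigma_{\min}(Z(0))$ has order $\beta$, the step is below $4/\alpha_0^2$, each step multiplies $L$ by at most $1-\eta\alpha_0^2/4$, and $\norm G^2=O(\beta^2L)$.

The input weights need not stay near their initial values. Take $m=1$, $X=I_2$, $y=(1,2)^T$ and $W_0=(1,1)^T$. The loss decreases initially, so the stationary limit of GF has $c\ne0$. If both coordinates of the limiting $w$ are positive, stationarity gives $cw=y$. In every case, therefore, $w$ turns by an angle bounded below independently of $\beta$.

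We say that $(W_0,A_0)$ \emph{succeeds} if, for all large $\beta$, every GF trajectory from \eqref{eq:scaled} exists for all time and has $L(t)\to0$. The next lemma gives a criterion for success that does not need features of rank $N$. Its proof is in Appendix~\ref{app:real}.

\begin{lemma}\label{lem:real}
Let $A_0\neq0$ have arbitrary signs, and let $Z_0$ be the equilibrium for $(W_0,B_0)$. If the columns of $Z_0$ are linearly independent and their span contains $y$, then $(W_0,A_0)$ succeeds.
\end{lemma}

Our hard instance is the alternating dataset
\begin{equation}\label{eq:zigzag}
x_i=\Big(\frac i{N-1},\,1\Big),\qquad y_i=(-1)^i,\qquad i=0,\dots,N-1.
\end{equation}

\begin{theorem}\label{thm:width}
Consider \eqref{eq:scaled} with irreducible nonnegative matrices $A_0$.
\begin{enumerate}[label=(\roman*)]
\item For every dataset with $y\ne0$, the least width at which some such pair $(W_0,A_0)$ succeeds is $m_*(X,y)$. Below this width, for every pair and all large $\beta$, every GF trajectory has a positive limiting loss.
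\item On the dataset \eqref{eq:zigzag}, for every pair and all large $\beta$, in each case of Theorem~\ref{thm:scaled},
\[
L\ \ge\ \frac{N-2-m}2\ =\ \Big(1-\frac{m+2}N\Big)L(0).
\]
\item For $N\ge10$ and $d\ge2$, the maximum of $m_*(X,y)$ over non-parallel inputs and real labels is $N-2$. For every $X$ and almost every $y$, we have $m_*(X,y)\ge N/d$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:width}. By (i), the $m^2$ weights of the implicit layer do not save a single neuron on any dataset. By (ii) in case (c), if $m<N-2$ then no rate $\mu>0$ makes $L(k)\le(1-\eta\mu)^kL(0)$ hold for all $k$ and all small fixed steps $\eta$. This is the form of the guarantee in \cite[Theorem 4.4]{gg}. The matching upper bound concerns GF, uses a label-dependent $W_0$, and comes without a rate.

\subsection{Random initialization: a small $\gamma$ keeps the network shallow}

The random initialization of \cite[Section 5.2]{gg} has $b(0)\ne0$ and a half-normal matrix $A(0)$, whose entries are almost surely positive.

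\begin{theorem}\label{thm:small}
Let $X,y,W(0),b(0)$ be arbitrary, and let $A(0)$ have positive entries. For all sufficiently small $\gamma$, every GF trajectory exists for all time, converges, and satisfies $B(t)\in\cP$ and $\sup_t\norm{A(t)-A(0)}=O(\gamma)$. On the dataset \eqref{eq:zigzag} it satisfies $L(t)\ge(N-2-m)/2$ for all $t$.
\end{theorem}

The proof is in Appendix~\ref{app:scaled}. Thus one fixed scalar keeps GF well-posed at every width. The threshold on $\gamma$ depends on the data and the initial weights, and it may be smaller than the value used in \cite{gg}.

\section{Related works}

Global convergence for over-parameterized nonlinear implicit networks is proved in \cite{gao21,gg,ling,truong}. Ling et al.\ \cite{ling} observe that the initial equilibrium in \cite{gg} is a linear image of the explicit features. Our results show that this persists for all time, also where those convergence proofs do not apply. Guarantees without large width are known for linear implicit models \cite{kawaguchi,dr}, and locally for single-index models \cite{dr}. Dandapanthula and Ramdas \cite{dr} obtain well-posedness from a conservation law, whose scalar form we use in Appendix~\ref{app:step}. The balance between input and output weights that we use is familiar from homogeneous networks \cite{du}. For smooth feed-forward networks on suitable high-dimensional data, about $\sqrt N$ neurons suffice \cite{bombari}. Theorem~\ref{thm:width} excludes an analogue for the initialization studied here.

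Scaling by $\beta$ is an instance of the scaling of Chizat, Oyallon and Bach \cite{chizat}. Their all-time theorems require a surjective Jacobian or one of locally constant rank, and they keep all weights near initialization. Here the rank typically jumps at $b=0$, and $W$ does move. The dynamics resemble the two-timescale regime of \cite{marion}. Length bounds for definable gradient trajectories are due to Kurdyka \cite{kurdyka}. D'Acunto and Kurdyka \cite{dk} treat families, and Josz \cite{josz} treats subgradient trajectories and discrete gradient steps. Lemma~\ref{lem:level} adapts the argument of \cite{dk}. The new ingredient is the limiting argument that controls the output weights.

The depth separation on alternating data is Telgarsky's \cite{telgarsky}, and the embedding of feed-forward networks into contractive implicit ones is from \cite{elghaoui}. Counting kinks is the standard way to bound the width of a shallow network \cite{devore,dereich}. Our count $N-2$ is below the value $N-1$ stated for points on a line in \cite[Eq.\ (3.23)]{devore}. Appendix~\ref{app:width} gives an explicit example of the saving.

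\section{Examples}\label{sec:examples}

Two constructions test the assumptions on the sign of $A_0$ and on the learning rate.

\subsection{Study of the sign of $A_0$}

\begin{theorem}\label{thm:sign}
Consider \eqref{eq:zigzag} with $N=2^k+1$, $k\geq1$, and let $m=k+2$. Every neighborhood of $I_m$ contains matrices $A_0^+$ and $A_0^-$ such that:
\begin{enumerate}[label=(\roman*)]
\item for every $W_0$ and all large $\beta$, GF from $(W_0,A_0^+)$ has $L(t)\ge(1-\frac{k+4}N)L(0)$ for all $t$;
\item $(W_0,A_0^-)$ succeeds for some $W_0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sign}. The linear lower bound is therefore a property of training, since the architecture and the scaling \eqref{eq:scaled} both permit an exponentially smaller width. The identity, which is used in the experiments of \cite{gg}, is reducible for $m\ge2$ and lies on the boundary between the two behaviors.

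\subsection{Study of the learning rate}

\begin{theorem}\label{thm:step}
Let $m=1$. Give the four inputs $(\pm1,0),(0,\pm1)$ the label $3$, and the four inputs $(\pm1,\pm1)$ the label $-1$. Fix any $\gamma>0$ and any step $\eta>0$. For almost every $\theta(0)$ with $\gamma|A(0)|<1$ and $\gamma\norm{W(0)}\ge3$, GD with fixed step $\eta$ reaches $\gamma|A(k)|\ge1$ after finitely many steps.
\end{theorem}

The proof is in Appendix~\ref{app:step}. When $\gamma|A|\ge1$, the forward iteration from zero diverges or oscillates on every input with a positive feature. For small $\gamma$, an open set of these initializations satisfies Theorem~\ref{thm:gf} with $K=4$ and $R=4/\gamma$. From almost all of them, GF is contractive forever, while GD with any prescribed fixed step is not.

\section{Conclusion}

From a large irreducible nonnegative initialization, gradient flow on a ReLU implicit network is well-posed at every width and never uses the nonlinearity of the implicit layer. The optimal width is that of a shallow interpolant, which is $N-2$ in the worst case. Two questions remain open. Our thresholds on $\beta$ and $\gamma$ come from compactness and are not explicit. We also do not determine the optimal width for reducible matrices such as the identity.

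\appendix
\section{Appendix}

\subsection{Proof of Lemmas~\ref{lem:chain} and~\ref{lem:shallow}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
All preactivations are locally absolutely continuous in $t$. Such a function has derivative zero almost everywhere on its zero set. Hence, for almost every $t$ and all admissible $e_{ij}$ and $D_i$,
\[
\dot\phi_{ij}=e_{ij}x_i^T\dot w_j,\qquad \dot z_i=D_i(B^T\dot z_i+\dot B^Tz_i+\dot\phi_i).
\]
Solving for $\dot z_i$ gives $\frac{d}{dt}\hat y_i=q_i^T(\dot B^Tz_i+\dot\phi_i)+z_i^T\dot b$. Multiplying by $r_i$ and summing gives the claim for the tuples \eqref{eq:grad}, and hence for their convex hull.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shallow}]
The matrix $Z=\Phi(I-B)^{-1}$ is nonnegative and satisfies $ZB+\Phi=Z$. So it is the equilibrium, and $\hat y=\Phi c$. This applies to any inputs.

If $\phi_i\ne0$, then all entries of $z_i$ are positive, so $D_i=I$ and $q_i=c$. If $\phi_i=0$, then $z_i=0$. This proves \eqref{eq:s1}. In $\inn{G_{w_j}}v$, the terms with $x_i^Tw_j\le0$ vanish, and the others have $e_{ij}=1$ and $\phi_i\ne0$. This proves \eqref{eq:s3}. Taking $v=w_j$ and using $\Phi^Tr=(I-B)^TG_b$ gives \eqref{eq:s2}. All three identities pass to convex combinations.
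\end{proof}

\subsection{A bound on level sets that is uniform in the labels}\label{app:level}

We use three facts about semialgebraic sets and maps \cite[Chapters 3, 6 and 7]{dries}.
\begin{itemize}
\item \emph{Choice.} A semialgebraic family of nonempty sets has a semialgebraic selection.
\item \emph{Uniform finiteness.} The finite sets in a semialgebraic family have bounded cardinality.
\item \emph{Uniform monotonicity.} For a semialgebraic map $f(y,\lambda)$ with $\lambda\in\R$, the domain of $f(y,\cdot)$ splits into a number of points and open intervals that is bounded independently of $y$, with every coordinate of $f(y,\cdot)$ monotone and $C^1$ on each interval.
\end{itemize}

For $\xi=(W,B,b)$, let $F_y(\xi)$ and $\cH_y(\xi)$ denote $L$ and $\cG$ when $\gamma=1$. Let $\cC$ be a compact semialgebraic set on which $\norm B<1$. For $\lambda\in F_y(\cC)$, put
\[
\varphi_y(\lambda):=\min\{\norm H:\ \xi\in\cC,\ F_y(\xi)=\lambda,\ H\in\cH_y(\xi)\}.
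\]
The minimum is attained because the graph of $\cH_y$ over $\cC$ is compact. We use the convention $1/0=\infty$.

\begin{lemma}\label{lem:level}
There are $Q$ and $\Lambda$, independent of $y$, such that $F_y(\cC)$ splits into at most $Q$ points and open intervals on which $\varphi_y$ is monotone, and
\[
\int_{F_y(\cC)}\frac{d\lambda}{\varphi_y(\lambda)}\le\Lambda.
\]
\end{lemma}

\begin{proof}
Choose a minimizing point $\chi_y(\lambda)\in\cC$ semialgebraically in $(y,\lambda)$, and apply uniform monotonicity to $(\varphi_y,\chi_y)$. On each resulting interval, differentiate $F_y(\chi_y(\lambda))=\lambda$. By Lemma~\ref{lem:chain}, for almost every $\lambda$ we have $1=\inn H{\chi_y'(\lambda)}$ for all $H\in\cH_y(\chi_y(\lambda))$. Hence $1/\varphi_y\le\norm{\chi_y'}$ almost everywhere. On each interval, each coordinate of $\chi_y$ has total variation at most the diameter of $\cC$. Summing over coordinates and intervals gives the bound.
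\end{proof}

\subsection{Proof of Theorems~\ref{thm:gf} and~\ref{thm:gd}}\label{app:main}

\begin{proof}
Replace $(\theta,\gamma,y,t,\eta_k)$ by $(\theta/R,\gamma R,y/R^2,R^2t,R^2\eta_k)$. This leaves $B$ unchanged, divides $L$ by $R^4$ and $G$ by $R^3$, and preserves GF, GD and \eqref{eq:armijo}. So we may assume $R=1$, and then $\gamma,\eta_k\le K$.

We call both kinds of trajectory \emph{runs}, and take $\alpha=1$ for GF. In both cases $L$ is nonincreasing. Put $\rho:=1/(1-\gamma_0)$. Since $\norm{\hat y(0)}\le\rho\norm X\epsilon$, we have $L(0)=O(\epsilon^2)$, and we may assume $L(0)\le1$.

\medskip\noindent\textbf{Step 1: the length is bounded.}
Apply Lemma~\ref{lem:level} to
\[
\cC=\{\norm W_F\le2,\ \norm B\le\gamma_0,\ \norm b\le1\}.
\]
Consider a point of $\cC$ with $B\in\cP$. By \eqref{eq:s1}, each $G=(G_W,\gamma G_bc^T,G_b)$ in $\cG$ corresponds to an element $H=(G_W,G_bc^T,G_b)$ of $\cH_y$. Since $\norm c\le\rho$, we have $\norm H\le2\rho\norm G$. Together with \eqref{eq:grad}, this gives
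\begin{equation}\label{eq:slope}
\psi(L)\le\norm G\le C\sqrt L,\qquad\psi:=\varphi_y/(2\rho),
\end{equation}
where $C$ depends only on $X,m,\gamma_0,K$. We claim that, as long as its gradients are evaluated at such points, a run has length at most
\[
\Lambda_1:=4\rho\Lambda/\alpha+3QKC.
\]

For GF, Lemma~\ref{lem:chain} gives $-\dot L=\norm{\dot\theta}^2$. So $\norm{\dot\theta}\le-\dot L/\psi(L)$ at almost every time with $\dot\theta\ne0$. The substitution $\lambda=L(t)$ bounds the length by $2\rho\Lambda$.

For GD, discard steps of length zero. Group the others into at most $Q$ consecutive blocks, according to the piece of $F_y(\cC)$ that contains $L(k)$. The last step of a block, if there is one, has length at most $KC$. Call any other step \emph{good} if $\psi\le2\norm{G(k)}$ on $[L(k+1),L(k)]$. For a good step, \eqref{eq:armijo} gives
\[
\eta_k\norm{G(k)}\le\frac{L(k)-L(k+1)}{\alpha\norm{G(k)}}\le\frac2\alpha\int_{L(k+1)}^{L(k)}\frac{d\lambda}{\psi(\lambda)}.
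\]
So good steps contribute at most $4\rho\Lambda/\alpha$.

Now suppose step $k$ is neither last nor good. The function $\psi$ is monotone on this piece and $\psi(L(k))\le\norm{G(k)}$. Hence $\psi$ is nonincreasing there, and $\psi(L(k+1))>2\norm{G(k)}$. Every later step $l$ of the block then has $\norm{G(l)}\ge\psi(L(l))>2\norm{G(k)}$. So the gradient norms of these steps at least double, and they are bounded by $C$. Their total length is at most $2KC$ per block. This proves the claim.

\medskip\noindent\textbf{Step 2: only $b$ can cause an exit.}
Put $\kappa:=\min\{1,\delta/(2\rho\Lambda_1)\}$, and consider the region
\[
\norm W_F<2,\qquad\norm{B-B(0)}<\delta\gamma^2,\qquad\norm b<\kappa.
\]
The run starts there if $\epsilon<\kappa$, and Step 1 applies there by \eqref{eq:a2}. If the run never exits, all conclusions follow. Indeed, it has finite length and stays in a compact subset of $\{B\in\cP\}$, so GF exists for all time and converges. Since $\int_0^\infty\norm{\dot\theta}^2dt<\infty$ and $\cG$ has a closed graph, the limit of GF is stationary.

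Suppose the run exits, and stop it at its first point outside the region. By \eqref{eq:s1}, the whole stopped run satisfies
\[
\norm{B-B(0)}\le\gamma^2\rho\kappa\Lambda_1\le\delta\gamma^2/2.
\]
Summing \eqref{eq:s2} over $j$ gives $\inn W{G_W}=\inn b{G_b}$. So GF conserves $\norm W_F^2-\norm b^2$, and GD increases this quantity in total by at most
\begin{equation}\label{eq:steps}
\sum_k\norm{\theta(k+1)-\theta(k)}^2\le KL(0)/\alpha=O(\epsilon^2).
\end{equation}
Along the stopped run we therefore have $\norm b\le\kappa+O(\epsilon)$ and $\norm W_F^2\le2+O(\epsilon)$. For small $\epsilon$, the exit point must then satisfy $\norm b\ge\kappa$.

\medskip\noindent\textbf{Step 3: a limit curve.}
Suppose no $\epsilon$ prevents an exit. Take $\epsilon_n\to0$ and exiting runs, each with its own labels, initialization and scalar $\gamma_n$. Join GD iterates by segments. Parameterize each stopped run by its arclength $s$ in $\theta$, and extend it as a constant to $[0,\Lambda_1]$. Primes denote derivatives in $s$.

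For almost every $s$, the velocity is a nonpositive multiple of an element of $\cG(\bar\theta^n(s))$. Here $\bar\theta^n(s)$ is the current point for GF, and the start of the current or final segment for GD. By \eqref{eq:steps}, $\bar\theta^n-\theta^n\to0$ uniformly.

The curves $(W^n,B^n,b^n)$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $\gamma_n\to\gamma_*\in[0,K]$, the curves converge uniformly to a Lipschitz curve $(W,B,b)$, and their derivatives converge weak-$*$ in $L^\infty$. We have $\norm B\le\gamma_0$, so $c:=(I-B)^{-1}b$ is Lipschitz. Moreover,
\begin{equation}\label{eq:ends}
b(0)=0,\qquad\norm{b(\Lambda_1)}\ge\kappa.
\end{equation}
The predictions at $\bar\theta^n(s)$ have norm $O(\epsilon_n)$. Therefore
\begin{equation}\label{eq:zero}
\sum_jc_j(s)\,\sigma(x_i^Tw_j(s))=0\qquad\text{for all }i\text{ and }s.
\end{equation}
The identities \eqref{eq:s1} and \eqref{eq:s2} are homogeneous linear relations among the velocities, and their coefficients converge uniformly. So they pass to the limit. For almost every $s$,
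\begin{equation}\label{eq:lim}
B'=\gamma_*^2\,b'c^T,\qquad\inn{w_j}{w_j'}=c_j\,[(I-B)^Tb']_j.
\end{equation}
Differentiating $(I-B)c=b$ then gives
\begin{equation}\label{eq:cprime}
(I-B)c'=(1+\gamma_*^2\norm c^2)\,b'.
\end{equation}

\medskip\noindent\textbf{Step 4: $b$ is constant on the limit curve.}
Almost every $s_0$ has the following properties. The curve is differentiable at $s_0$, and \eqref{eq:lim} and \eqref{eq:cprime} hold there. It is a Lebesgue point of $W'$. Each of the functions $c_j$ and $x_i^Tw_j$ that vanishes at $s_0$ has derivative zero there.

Fix such a point, and put
\[
J:=\{j:c_j(s_0)\ne0\},\qquad v_j:=(c_jw_j)'(s_0).
\]
Then $v_j=0$ for $j\notin J$, and $x_i^Tv_j=0$ whenever $x_i^Tw_j(s_0)=0$. Differentiating \eqref{eq:zero} at $s_0$ gives
\begin{equation}\label{eq:tangent}
\sum_{j\in J:\ x_i^Tw_j(s_0)>0}x_i^Tv_j=0\qquad\text{for every }i.
\end{equation}

Let $s$ lie in a small fixed neighborhood of $s_0$, and let $n$ be large. Then $\bar c_j^n(s)$ is bounded away from zero for $j\in J$. Also, $x_i^T\bar w_j^n(s)$ has the sign of $x_i^Tw_j(s_0)$ whenever the latter is nonzero. For all other pairs $(i,j)$ we have $x_i^Tv_j=0$. So \eqref{eq:s3} applies at $\bar\theta^n(s)$ with $v=v_j$. By \eqref{eq:tangent}, every $G\in\cG(\bar\theta^n(s))$ satisfies
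\[
\sum_{j\in J}\frac{\inn{G_{w_j}}{v_j}}{\bar c_j^n(s)}
=\sum_i\bar r_i^n(s)\sum_{j\in J:\ x_i^Tw_j(s_0)>0}x_i^Tv_j=0.
\]
This identity is exact, so it also holds for the velocities, however large the factor from the arclength parameterization is. Passing to the weak-$*$ limit gives
\[
\sum_{j\in J}\frac{\inn{w_j'(s)}{v_j}}{c_j(s)}=0
\]
for almost every $s$ near $s_0$, and hence at the Lebesgue point $s_0$. There we substitute $v_j=c_jw_j'+c_j'w_j$. Using \eqref{eq:lim}, \eqref{eq:cprime} and $c_j'=0$ for $j\notin J$, we obtain
\[
0=\sum_{j\in J}\norm{w_j'}^2+\inn{c'}{(I-B)^Tb'}
=\sum_{j\in J}\norm{w_j'}^2+(1+\gamma_*^2\norm c^2)\norm{b'}^2.
\]
Thus $b'=0$ almost everywhere, which contradicts \eqref{eq:ends}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:scaled} and~\ref{thm:small}}\label{app:scaled}

\begin{proof}[Proof of Theorem~\ref{thm:scaled}]
Put $R_0:=\max\{1,\norm{W_0}_F\}$ and $R:=\beta R_0$. Take $\gamma_0=3/4$ and $K:=\max\{R_0/\norm{A_0},K_1R_0^2\}$. We have $B_0\in\cP$ and $\norm{B_0}=1/2$. So there is $\delta>0$ such that the closed ball of radius $2\delta K^2$ about $B_0$ lies in $\cP\cap\{\norm B\le3/4\}$. For large $\beta$ we have $\norm y\le\epsilon R^2$ and $\norm{B(0)-B_0}\le\delta K^2$. Then \eqref{eq:a1} and \eqref{eq:a2} hold, which proves (a) and (b).

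For (c), fix such a $\beta$. All GF trajectories from $\theta(0)$ lie in one compact subset of the open set $\{\theta:B\in\cP\}$. Let $\mathcal U$ be a compact neighborhood of this subset inside that open set. Suppose GD polygons with steps $\eta\to0$ reach $\partial\mathcal U$ by time $t_*$. Stop them there. They are uniformly Lipschitz, so a subsequence converges uniformly, together with its stopping times. A uniform limit of Euler polygons of a bounded, convex-valued inclusion with closed graph solves the inclusion \cite[Chapter 1, Section 4]{aubin}. We obtain a GF trajectory that reaches $\partial\mathcal U$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Take $K=\delta=1$ and $\gamma_0=1/2$ in Theorem~\ref{thm:gf}. Fix $R$ so large that the conditions on $W(0)$, $b(0)$ and $y$ in \eqref{eq:a1} hold. For small $\gamma$ we have $\gamma R\le1$, and every matrix within $\gamma^2R^2$ of $\gamma A(0)$ has positive entries and norm at most $1/2$. So Theorem~\ref{thm:gf} applies. The loss bound holds for every shallow network of width $m$, as shown in Appendix~\ref{app:width}.
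\end{proof}

\subsection{Proof of Lemma~\ref{lem:real}}\label{app:real}

\begin{proof}
We may assume $y\ne0$ and $\beta\ge1$. Put $V:=W/\beta$, $a:=\beta b$, $\zeta:=(V,B)$ and $\zeta_0:=(W_0,B_0)$. Write $Z(\zeta)$ for the equilibrium at $\zeta$. By homogeneity, $L=F_y(V,B,a)$, and GF becomes
\[
\dot V=-\beta^{-2}H_V,\qquad\dot B=-\gamma^2H_B,\qquad\dot a=-\beta^2H_a,
\]
with $H\in\cH_y(V,B,a)$ and $H_a=Z(\zeta)^Tr$. The product $\gamma\beta$ is bounded above and below. So, for a constant $C$ independent of $\beta$,
\begin{equation}\label{eq:slow}
\norm{\dot\zeta}\le C\beta^{-2}\norm H,\qquad-\dot L\ge C^{-1}\beta^{-2}\norm H^2,\qquad-\dot L\ge\beta^2\norm{H_a}^2.
\end{equation}

Choose $\mu>0$ and a closed ball $\mathcal N$ about $\zeta_0$ on which $\norm B\le3/4$ and $Z^TZ\succeq\mu^2I$. While $\zeta\in\mathcal N$, the bound $\norm r\le\norm y$ gives $\norm a\le2\norm y/\mu$. Apply Lemma~\ref{lem:level} to $\cC=\mathcal N\times\{\norm a\le2\norm y/\mu\}$. This set is connected and contains an interpolant, so $F_y(\cC)$ is a nondegenerate interval starting at $0$. On some interval $(0,\lambda_0)$, the function $\varphi_y$ is monotone and positive almost everywhere. It is therefore bounded away from zero on compact subintervals of $(0,\lambda_0)$.

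All limits below are as $\beta\to\infty$, uniformly over trajectories. Since $H$ is bounded on $\cC$, the first inequality in \eqref{eq:slow} gives $\sup_{t\le1}\norm{\zeta(t)-\zeta_0}\to0$. The third gives a time $t\le1$ with $\norm{Z^Tr}\le\norm y/\beta$. At that time, the component of $r$ in the column space of $Z$ has norm at most $\norm y/(\beta\mu)$. Writing $y=Z_0a_*$, the orthogonal component has norm at most $\norm{(Z-Z_0)a_*}\to0$. Hence $L(1)\to0$.

After time $1$, and while $\zeta\in\mathcal N$, the first two inequalities in \eqref{eq:slow} bound the length of $\zeta$ by
\[
C^2\int_0^{L(1)}\frac{d\lambda}{\varphi_y(\lambda)}\longrightarrow0.
\]
So for large $\beta$ the trajectory never leaves $\cC$, and $L(1)<\lambda_0$. If the limiting loss were positive, the second inequality would bound $-\dot L$ below by a positive constant for almost all $t\ge1$. This is impossible.
\end{proof}

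\subsection{Proof of Theorem~\ref{thm:width}}\label{app:width}

\begin{proof}
(i) By Theorem~\ref{thm:scaled}(a), the limit of GF is a shallow network of width $m$. So its loss is positive if $m<m_*$. If $m=m_*$, take $W_0$ from a smallest shallow interpolant. The columns of $\sigma(XW_0)$ are independent, since otherwise a neuron could be removed. The matrix $Z_0=\sigma(XW_0)(I-B_0)^{-1}$ has the same column space, so Lemma~\ref{lem:real} applies.

\medskip
(ii) Consider any shallow network of width $m$, and put $\Delta u_i:=u_{i-1}-2u_i+u_{i+1}$ for $1\le i\le N-2$. The numbers $\Delta y_i=\pm4$ alternate in sign. Each neuron has at most one kink on the line of inputs. So its second differences have one sign and are supported on at most two consecutive indices, and they agree in sign with $\Delta y$ at no more than one index.

Hence $\Delta\hat y_i\,\Delta y_i\le0$ for at least $N-2-m$ indices, and at these $|\Delta r_i|\ge4$. Since $\norm{\Delta r}\le4\norm r$, we get $\norm r^2\ge N-2-m$. Now use Theorem~\ref{thm:scaled} and $L(0)=N/2$.

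\medskip
(iii) Shallow predictions have the form $\sum_j\pm\sigma(Xw_j)$. They form a finite union of Lipschitz images of $\R^{md}$, which is null when $md<N$. This proves the second assertion. The lower bound $N-2$ follows from the proof of (ii), after padding the inputs with zeros.

For the upper bound, a generic linear map to the plane keeps the inputs non-parallel, so assume $d=2$. Order the inputs so that $x_j$ is a nonzero multiple of $(\cos\vartheta_j,\sin\vartheta_j)$, with $0\le\vartheta_1<\dots<\vartheta_N<\pi$. Put $n_j:=(-\sin\vartheta_j,\cos\vartheta_j)$.

The matrix $\Gamma:=(|n_j^Tx_i|)_{ij}$ is invertible. Indeed, $\sum_ja_j|n_j^Tx|$ is even and is linear on each sector cut out by the lines $\R x_i$. If it vanishes on the data, it vanishes everywhere, so it has no kinks and $a=0$.

Since $\Gamma^{-1}X$ has rank two, there is $p\in\R^2$ for which $a:=\Gamma^{-1}(y-Xp)$ has two zero entries. So, up to a linear function, the labels are given by $\sum_{j\in S}a_j|n_j^Tx|$ with $|S|=N-2$. The set $S$ consists of at most three runs of consecutive indices. It thus contains at least $(N-5)/2>2$ disjoint consecutive pairs. Choose three, starting at $j_1<j_2<j_3$.

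For each index outside these pairs, use the neuron $2a_j\sigma(n_j^Tx)$, which equals $a_j|n_j^Tx|$ up to a linear function. For a chosen pair $(j,j+1)$, put
\[
u:=\sigma(a_j)n_j+\sigma(a_{j+1})n_{j+1},\qquad v:=\sigma(-a_j)n_j+\sigma(-a_{j+1})n_{j+1}.
\]
The numbers $n_j^Tx_i$ and $n_{j+1}^Tx_i$ never have opposite signs. So $w\mapsto|w^Tx_i|$ is additive on the cone generated by $n_j$ and $n_{j+1}$. For any $\tau\ge0$ and $\varsigma=\pm1$, it follows that on the data
\begin{multline*}
2\sigma\big(\varsigma(u+\tau n_j)^Tx\big)-2\sigma\big(-\varsigma(v+\tau n_j)^Tx\big)\\
=a_j|n_j^Tx|+a_{j+1}|n_{j+1}^Tx|+\varsigma(u+v+2\tau n_j)^Tx.
\end{multline*}
Use these two neurons for each pair, with signs $+,-,+$. The resulting network has $N-2$ neurons. Its error on the data is the linear function with coefficient vector
\[
p'+2(\tau_1n_{j_1}-\tau_2n_{j_2}+\tau_3n_{j_3}),
\]
where $p'$ does not depend on the $\tau_l$. The vector $n_{j_2}$ is a strictly positive combination of the independent vectors $n_{j_1}$ and $n_{j_3}$. Hence $n_{j_1},-n_{j_2},n_{j_3}$ positively span the plane, and some $\tau_l\ge0$ make the error zero.
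\end{proof}

The saving over the count in \cite{devore} comes from using neurons of both orientations. In the setting there, which allows an output bias, the four-neuron function
\[
11+6\sigma(1-t)-6\sigma(t-\tfrac53)+4\sigma(t-3)-4\sigma(4-t)
\]
equals $(-1)^t$ at the six points $t=0,\dots,5$.

\subsection{Proof of Theorem~\ref{thm:sign}}\label{app:sign}

\begin{proof}
For (i), add a small positive number to every entry of $I_m$ and apply Theorem~\ref{thm:width}(ii).

For (ii), write $x=(u,1)$ and follow \cite{telgarsky}. Put $h_1:=1$ and $h_2:=T_0:=u$. For $l=1,\dots,k$, put
\[
h_{l+2}:=\sigma(T_{l-1}-\tfrac12),\qquad T_l:=2T_{l-1}-4h_{l+2}.
\]
Then $T_l$ is the $l$-th iterate of the tent map on $[0,1]$. So $y=1-2T_k$ on the data, which is a linear combination of the $h_j$. At the data points $u=0,2^{-l},2^{1-l}$, the function $h_{l+2}$ takes the values $0,0,\frac12$, while all earlier $h_j$ are affine on $[0,2^{1-l}]$. Hence the $h_j$ are independent on the data.

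There is a strictly upper triangular matrix $S$ such that, on the data,
\[
h_j=\sigma(p_j),\qquad p_j:=\sum_{l<j}S_{lj}h_l+\sigma(v_j^Tx),
\]
where $v_1=(0,1)$, $v_2=(1,0)$ and $v_j=(0,-1)$ for $j\ge3$. For small $\tau>0$, let $S_\tau$ have entries $\tau^{j-l}S_{lj}$, so that $S_\tau\to0$ as $\tau\to0$. By continuity there is $a\in(0,1)$ for which $B_0:=aI+(1-a)S_\tau$ has norm $1/2$, and necessarily $a\to1/2$.

Put $A_0^-:=2B_0$, which tends to $I_m$, and let $W_0$ have columns $(1-a)\tau^jv_j$. Since $\sigma(a\sigma(p)+(1-a)p)=\sigma(p)$, the equilibrium $Z_0$ has columns $\tau^jh_j$. Lemma~\ref{lem:real} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}\label{app:step}

\begin{proof}
Rescale as in Appendix~\ref{app:main} so that $\gamma=1$. This multiplies the labels by some $\nu>0$ and gives a new fixed step, again called $\eta$. Use the coordinates $(w,M,b)$, where $M:=1-A\in(0,2)$, and put $c:=b/M$. Up to an additive constant,
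\[
L=\tfrac32c^2\norm w^2-c\,p(w),\qquad p(w):=\nu\big(\max_l|w_l|+3\min_l|w_l|\big).
\]
The function $p$ is linear on each of eight open sectors. There, with $g:=3c\norm w^2-p(w)$,
\[
\nabla_wL=3c^2w-c\nabla p,\qquad\partial_ML=-cg/M,\qquad\partial_bL=g/M.
\]
The distance from $\nabla p$ to the line $\R w$ is at least $\nu$, so $\norm{\nabla_wL}\ge\nu|c|$. The gradient is orthogonal to $(w,M,0)$ and to $(0,M,b)$. Hence each step increases $\norm w^2+M^2$ by at least $\eta^2\nu^2c^2$, and does not decrease $M^2+b^2$.

\medskip\noindent\textbf{Orbits that never exit.}
Consider an orbit with $\norm{w(0)}\ge3$ that stays in the open sectors and in $0<M<2$. Then $\norm w^2\ge5$ throughout. Since $M$ changes by less than $2$ per step, we have $|cg|\le4/\eta$. As $cg=3c^2\norm w^2-cp(w)$, the product $|c|\norm w$ is bounded. Since $M^2(1+c^2)\ge M(0)^2$, it follows that $M$ is bounded away from zero.

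If $w$ were bounded, then $\sum_kc(k)^2<\infty$. We would get $b\to0$, then $g(k)=M(k)(b(k)-b(k+1))/\eta\to0$, and then $p(w)\to0$. This contradicts $\norm w^2\ge5$. So $\norm w\to\infty$, because $\norm w^2+M^2$ is monotone.

The steps of $w$ are bounded, so the same formula for $g(k)$ shows that $|g|\norm w$ is bounded. Thus, for some integer $C$ and every $\varrho$, the orbit eventually stays in the subset $\Omega(C,\varrho)$ of the open sectors defined by
\[
1/C\le M<2,\qquad(|c|+|g|)\norm w\le C,\qquad\norm w\ge\varrho.
\]

\medskip\noindent\textbf{These orbits form a null set.}
Let $\Psi$ be the GD map. On $\Omega(C,\varrho)$, with $\varrho\ge1$,
\[
\nabla^2L=3\norm w^2uu^T+uv^T+vu^T+O(1/\norm w).
\]
Here $u:=\nabla c$ and $v:=(6cw-\nabla p,0,0)$ are bounded, and $\norm u\ge1/2$. Expanding the determinant in an orthonormal basis that starts with $u/\norm u$ gives
\[
\det D\Psi=-3\eta\norm w^2\norm u^2(1+o(1))\qquad\text{as }\varrho\to\infty.
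\]
For large $C$, each sector meets $\Omega(C,\varrho)$ for all $\varrho$: take $M=1$ and $g=0$. So $\det D\Psi$ is a nonzero rational function on each sector, and preimages of null sets under $\Psi$ are null. In particular, almost every orbit avoids the sector boundaries while $0<M<2$.

On $\{\det D\Psi\ne0\}$, the map $\Psi$ is semialgebraic with discrete, hence finite, fibers. So it is at most $Q'$-to-one for some $Q'$. Given $C$, choose $\varrho$ such that $|\det D\Psi|\ge2Q'$ on $\Omega(C,\varrho)$. Let $E$ be the set of points in a fixed ball whose entire orbit lies in $\Omega(C,\varrho)$. The area formula gives $\operatorname{vol}(\Psi^kE)\ge2^k\operatorname{vol}(E)$. But $\Psi^kE$ lies in a ball of radius $O(k)$, so $E$ is null. Taking the countable union over $C$, over balls and over iterated preimages completes the proof.
\end{proof}

\end{document}
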